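# Exact trade-off and sharp error bounds for learning rate calibration in the adaptive Kalman filter

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Kalman filter learns a fixed linear encoding model at a speed set by its learning rate $s$. Hsieh and Shanechi predicted its steady-state error covariance and convergence time in closed form, using approximations derived for periodic training states. Here we give exact laws and determine the accuracy of their predictions, for states independent of the observation noise. For every $s$ and every trajectory whose past spans the parameter space, the error covariance equals $-s^2$ times the derivative of an integrated convergence time, and both matrices are monotone in $s$. For such a trajectory, the predicted covariance is asymptotically correct as $s\to0$ if and only if the empirical information matrix converges to the one used in the prediction. For stationary states whose centered information sums over $j$ steps have all $L^p$ norms of order $j^\beta$, with $0\le\beta<1$, the mean covariance and mean integrated convergence time are predicted with relative error $O(s^{1-\beta})$. When the normalized variances of these sums converge, we compute the leading errors. The covariance error carries a factor $\beta-\frac12$. Under a short-memory condition on second and third moments, its relative size is only $O(s)$, which is sharp for that class. For periodic states we also give explicit dimension-free bounds.

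## Author summary

Choosing a learning rate means trading accuracy against speed. A convenient formula makes this choice from a single average of the training data. We determine when that formula is right and by how much it errs. It is conservative for periodic training, unexpectedly accurate for independent trials, and can be too optimistic when the training states have long memory.

## Introduction

Brain-machine interfaces often learn their encoding models with a Kalman filter (KF) that treats the unknown parameters as a random walk. The variance $s$ of this fictitious walk is the learning rate. The main theorem of Hsieh and Shanechi [1, Theorem 1] expresses the steady-state error covariance and the decay of the mean error through $s$ and an average information matrix. Its formulas are approximations with no stated error bound. They are derived for periodic states, and their extension to other states rests on an additional moment assumption and on simulations.

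The closest rigorous results come from tracking theory. Guo [2] proved stability of this filter under a conditional excitation condition. Guo and Ljung [3] justified averaged covariance formulas for a general class of trackers under stability, moment and weak dependence conditions. Their relative error bound is at best the square root of the adaptation gain, which here is $s^{1/4}$. Ravikanth and Meyn [4] obtained performance bounds from the Riccati equation. Aguech, Moulines and Priouret [5] developed perturbation expansions of tracking errors, an idea that we also use.

We prove an exact trade-off at every learning rate, a necessary and sufficient condition for the closed-form covariance, and sharp error rates with their leading constants. For short-memory states, the relative error of the mean covariance improves from $s^{1/4}$ to $s$. None of our results assumes mixing, conditional excitation or stability of the filter.

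The proofs treat the filter as a discrete string with matrix-valued masses. The Stieltjes representation of a string is classical [6], as is differentiation of the Riccati equation in a noise parameter [7]. In dimension one, the equivalence between the first and third conditions of Theorem 2 is a case of Kasahara's theorem [8]; see also [9, 10]. We borrow his rescaling idea. In place of scalar inverse spectral theory, we use a Liouville argument that works in every dimension, in the spirit of uniqueness theorems for reflectionless operators [11].

## Methods

We first recall the filter and the predictions of [1], and then state the theorems. The proofs are in Appendices A–F. A prime denotes transposition, $\|\cdot\|$ is the operator norm, and symmetric matrices are compared in the positive semidefinite order.

### The adaptive KF and its closed-form predictions

**Adaptive KF.** The observations are $y_t=\tilde v_t'\psi^*+z_t$, where $\psi^*\in\mathbb R^n$ is fixed. The noise $z_t$ is white and centered, has variance $Z$, and is independent of the state sequence $(\tilde v_t)_{t\in\mathbb Z}$. With $H_t=\tilde v_t\tilde v_t'/Z$, the filter is

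$$S_{t|t}^{-1}=(S_{t-1|t-1}+sI)^{-1}+H_t,\qquad \psi_{t|t}=\psi_{t-1|t-1}+S_{t|t}\tilde v_tZ^{-1}(y_t-\tilde v_t'\psi_{t-1|t-1}).$$

To define the steady state, we start at time $-m$ from a fixed estimate and a fixed covariance $S_\circ>0$, and let $m\to\infty$. Write $g_t=\psi^*-\psi_{t|t}$. We study three steady-state quantities:

$$\Sigma_t=\lim_{m\to\infty}E[g_tg_t'\mid\text{states}],\qquad \Phi_{t,k}=(I-S_{t|t}H_t)\cdots(I-S_{k+1|k+1}H_{k+1}),\qquad L_t=\frac{S_{t|t}}{s}.$$

An error $g$ present at time $k$ contributes $\Phi_{t,k}g$ to the conditional mean error at time $t$. We call $L_t$ the *integrated convergence time*. Theorem 1 explains the name.

**Closed-form predictions.** Let $\bar H>0$ be the average information matrix, called $\mathbf H_{ave}$ in [1]. It has eigenvalues $h_1\le\dots\le h_n$ and orthonormal eigenvectors $e_i$. Put $R=\bar H^{1/2}$ and $r_i=\sqrt{h_i}$, and define

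$$\bar A=\tfrac12\Big(s\bar H+\sqrt{s^2\bar H^2+4s\bar H}\Big),\qquad M=(I+\bar A)^{-1},\qquad \bar L=\bar A^{-1}=\sum_{j\ge1}M^j .$$

Equations (7) and (8) of [1] predict that

$$\Sigma_t\approx\bar\Sigma:=(\bar H^2+4\bar H/s)^{-1/2},\qquad \Phi_{t,t-j}\approx M^j. \tag{1}$$

Direct calculation gives $\bar\Sigma=-s^2\partial_s\bar L$ and $s\bar L\le2\bar\Sigma$. As $s\to0$, we have $\bar\Sigma\sim\frac12\sqrt s\,R^{-1}$ and $\bar L\sim R^{-1}/\sqrt s$.

### Analytical functions for the effect of the learning rate

**The exact trade-off.** The first theorem involves no averaging and no restriction on $s>0$.

**Theorem 1.** *Fix a trajectory such that $\{\tilde v_k:k\le t\}$ spans $\mathbb R^n$ for every $t$. The steady state exists and does not depend on the initialization. There is a finite positive semidefinite matrix measure $\nu_t$ on $[0,1]$, independent of $s$, such that*

$$L_t(s)=\int\frac{\nu_t(d\theta)}{\theta+(1-\theta)s},\qquad \Sigma_t(s)=-s^2\partial_sL_t(s)=\int\frac{s^2(1-\theta)\,\nu_t(d\theta)}{(\theta+(1-\theta)s)^2}. \tag{2}$$

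*In particular, $L_t$ is nonincreasing and $\Sigma_t$ is nondecreasing in $s$. If $\sum_{k\le t}\|S_{k|k}\|^{-1}=\infty$, which holds almost surely for stationary states with the spanning property, then*

$$L_t=\sum_{j\ge1}\Phi_{t,t-j}. \tag{3}$$

**When the closed form is valid.** Periodicity can be replaced by a condition that is also necessary.

**Theorem 2.** *Fix a trajectory as in Theorem 1, a time $t$ and a matrix $\bar H>0$. The following are equivalent:*

1. *$J^{-1}\sum_{j=0}^{J-1}H_{t-j}\to\bar H$ as $J\to\infty$.*
2. *$\Sigma_t(s)=\bar\Sigma(s)+o(\sqrt s)$ as $s\to0$.*
3. *$L_t(s)=\bar L(s)+o(1/\sqrt s)$ as $s\to0$.*

By the ergodic theorem, these conditions hold almost surely for all stationary ergodic states with finite second moments and $EH_t=\bar H>0$.

**How accurate the closed form is.** We measure the memory of the states through

$$B_j=\sum_{i=0}^{j-1}(H_{-i}-\bar H),\qquad B_0=0.$$

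**Theorem 3.** *Let the states be strictly stationary with $EH_t=\bar H>0$. Suppose that, for some $\beta\in[0,1)$ and every finite $p\ge1$,*

$$(E\|B_j\|^p)^{1/p}\le C_p\,j^\beta\qquad(j\ge1). \tag{4}$$

*Then the following hold as $s\to0$.*

*(a) For every $q>0$, uniformly in $j\ge1$,*

$$E\Sigma_t=\bar\Sigma+O(s^{3/2-\beta}),\qquad EL_t=\bar L+O(s^{1/2-\beta}),$$

$$\|E\Phi_{t,t-j}-M^j\|\le C_q\,s^{1-\beta}(1+j\sqrt s)^{-q}. \tag{5}$$

*(b) Fix an index $a$, and suppose that the limits*

$$\omega_i=\lim_{J\to\infty}\frac{2\beta+1}{J^{2\beta+1}}\sum_{j=1}^JE(e_i'B_je_a)^2\qquad(i=1,\dots,n)$$

*exist. Define*

$$c_a=\frac{\Gamma(2\beta+1)}{2h_a}\sum_{i=1}^n\frac{\omega_i}{(r_a+r_i)^{2\beta}}\Big(\frac1{2r_a}+\frac1{r_i}\Big)\ge0 .$$

*Then*

$$e_a'(EL_t-\bar L)e_a=(c_a+o(1))\,s^{1/2-\beta},\qquad e_a'(E\Sigma_t-\bar\Sigma)e_a=\big((\beta-\tfrac12)c_a+o(1)\big)\,s^{3/2-\beta}. \tag{6}$$

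*(c) Suppose that $\beta=\frac12$ and that, for some matrix $\Omega$ and uniformly in $j,k,l\ge0$,*

$$E[B_j\otimes B_k]=\min(j,k)\,\Omega+O(1),\qquad E[B_j\otimes B_k\otimes B_l]=O(j+k+l). \tag{7}$$

*Then $EL_t=\bar L+K+O(\sqrt s)$ for a constant matrix $K$, and*

$$E\Sigma_t=\bar\Sigma+O(s^{3/2}).$$

Whenever $c_a>0$, the exponent for $EL_t$ in (a) is exact, and so is the exponent for $E\Sigma_t$ if $\beta\ne\frac12$. The cancellation at $\beta=\frac12$ comes from (2): the leading correction to $EL_t$ is then constant in $s$, so differentiation removes it.

**Explicit bounds for periodic states.** In the setting of [1], we can give numerical constants.

**Theorem 4.** *Let the states have period $T$. Write $\langle\cdot\rangle$ for the average over a period, and let $\bar H=\langle H\rangle>0$. Put*

$$\delta=\sqrt s\,\max_{t,j}\Big\|\sum_{i=0}^{j-1}(H_{t-i}-\bar H)\bar H^{-1/2}\Big\|\le T\sqrt{sh_n}.$$

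*If $\delta<1$, then for every $t$,*

$$\pm(\Sigma_t-\bar\Sigma)\le\frac{4\delta}{(1-\delta)^2}\bar\Sigma,\qquad \pm(\langle\Sigma\rangle-\bar\Sigma)\le\frac{6\delta^2}{(1-\delta)^2}\bar\Sigma,\qquad 0\le\langle L\rangle-\bar L\le\frac{\delta^2}{1-\delta}\bar L .$$

### The inverse functions to compute the learning rate

For a covariance bound $V_{bd}$, or for a tolerance $E_{rest}\in(0,1)$ to be reached in $J$ steps, Theorem 2 of [1] prescribes respectively

$$s_1=\frac{4h_1}{V_{bd}^{-2}-h_1^2},\qquad s_2=\frac{(1-\rho)^2}{h_1\rho}\quad\text{with }\rho=E_{rest}^{1/J}.$$

We can now compare these rates with the true optima.

**Corollary 5.** *Assume the hypotheses of Theorem 3(a).*

1. *For small $V_{bd}$, the rates satisfying $\|E\Sigma_t\|\le V_{bd}$ form an interval $(0,s^*]$. Its endpoint minimizes $EL_t$ over this interval in every direction at once. As $V_{bd}\to0$, we have $s^*/s_1=1+O(s_1^{1-\beta})$. Under the hypotheses of Theorem 3(c), this improves to $1+O(s_1)$.*
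2. *Fix $E_{rest}$ and let $J\to\infty$. The infimum of the rates satisfying $\sup_{j\ge J}\|E\Phi_{t,t-j}\|\le E_{rest}$ is $s_2(1+O(s_2^{1-\beta}))$.*

## Results

We apply the theorems to three kinds of training data with $\bar H>0$. These examples also establish sharpness.

### The closed form is conservative for periodic training

Periodic states with a uniformly random phase are stationary and satisfy (4) with $\beta=0$. The sequence $E(e_i'B_je_a)^2$ is periodic in $j$, so the limits $\omega_i$ exist. Moreover, $c_a>0$ unless $H_te_a$ is constant. Apart from that case, (1) overestimates the period-averaged variance along $e_a$ by $(\frac12c_a+o(1))s^{3/2}$.

These states also satisfy the hypotheses of Theorem 3(c), with $\Omega=0$. Hence the order $s^{3/2}$ cannot be improved for that class.

A scalar example checks the constant. Let $H_t=Th$ when $T$ divides $t$, and $H_t=0$ otherwise. At the observation times, the filter is time-invariant with $(h,s)$ replaced by $(Th,Ts)$. Between them, the estimate does not move. Therefore

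$$\Sigma_t=(T^2h^2+4h/s)^{-1/2}=\bar\Sigma-\tfrac1{16}(T^2-1)\sqrt h\,s^{3/2}+O(s^{5/2}).$$

Here $\omega_1=h^2(T^2-1)/6$, and (6) gives the same coefficient. The example also shows that the order $\delta^2$ in Theorem 4 is attained. For fixed $s$, the ratio $\bar\Sigma/\Sigma_t$ is unbounded as $T$ grows, so some smallness condition is needed.

### With independent trials, covariance is predicted better than convergence time

Concatenate independent, identically distributed, bounded trials of length $T$, and choose the phase uniformly. This is the random-target design of [1] without feedback.

Given the phase, $B_j$ is a sum of $j/T+O(1)$ independent centered trial totals, plus two bounded end pieces that each depend on a single trial. The Marcinkiewicz–Zygmund inequality gives (4) with $\beta=\frac12$. Expanding products gives (7).

The relative error of the mean covariance is therefore $O(s)$. On the other hand,

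$$\omega_i=T^{-1}\operatorname{Var}\Big(e_i'\sum_{t\in\text{trial}}H_t\,e_a\Big).$$

If any of these variances is positive, the mean integrated convergence time along $e_a$ exceeds its prediction by $c_a+o(1)$ steps. This is a relative error of exact order $\sqrt s$.

### With long memory, the prescribed rate can violate its error bound

Take $Z=1$ and $\tilde v_t=[1,v_t]'$, where $v_t$ is unit-variance fractional Gaussian noise with Hurst index $\beta\in(\frac12,1)$. Then $\bar H=I$.

A sum of $j$ consecutive $v_t$ has variance $j^{2\beta}$. The correlations lie in $[0,1]$, so the corresponding sum of $v_t^2-1$ has variance at most $2j^{2\beta}$. Equivalence of moments for Gaussian polynomials now gives (4).

For the baseline parameter, $(\omega_1,\omega_2)=(0,1)$, and (6) becomes

$$(E\Sigma_t-\bar\Sigma)_{11}\sim\frac{3(\beta-\frac12)\Gamma(2\beta+1)}{4^{\beta+1}}\,s^{3/2-\beta}>0 .$$

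Thus the rate $s_1$ gives $\|E\Sigma_t\|>V_{bd}$ for every sufficiently small $V_{bd}$.

## Discussion

The trade-off described in [1] is an exact property of the filter when speed is measured by $L_t$. The closed forms are its leading asymptotics precisely when the information has the assumed time average. For stationary states satisfying Theorem 3(b), the growth exponent $\beta$ determines both the order and the sign of the covariance correction, whenever $(\beta-\frac12)c_a\neq0$.

Our results concern a fixed parameter, steady-state gains and states independent of the noise, which includes the deterministic periodic setting of Theorem 1 in [1]. The bounds of [3] also allow parameter drift and certain dependence between regressors and past noise, and we do not improve them in those cases. We do not treat the point process filter.

## Supporting information

### Appendix A. Proof of Theorem 1

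Set

$$A_t=sS_{t|t}^{-1},\qquad N_t=(I+A_t)^{-1},\qquad \Psi_{t,k}=N_{t-1}\cdots N_k,\qquad \Psi_{t,t}=I.$$

The filter equations become

$$A_t=I-N_{t-1}+sH_t,\qquad A_tg_t=N_{t-1}A_{t-1}g_{t-1}-s\tilde v_tz_t/Z. \tag{8}$$

A superscript $m$ marks the filter started at time $-m$. The analysis of $A_t$ uses only $H_t\ge0$ and the spanning condition, so it also applies to $H_t\equiv\bar H$, whose steady state is $\bar A$.

**Existence.** For $A\ge0$, we have $x'(I-(I+A)^{-1})x=\min_y\{|x-y|^2+y'Ay\}$, with minimizer $y=(I+A)^{-1}x$. Iteration gives

$$x'A_t^mx=\min_{u_t=x}\big\{\mathcal E_m(u)+s\,u_{-m}'S_\circ^{-1}u_{-m}\big\},\qquad \mathcal E_m(u)=\sum_{k=1-m}^t\big(|u_k-u_{k-1}|^2+s\,u_k'H_ku_k\big). \tag{9}$$

The minimizer is $u_k=(\Psi^m_{t,k})'x$.

Let $f_m=\min_{u_t=x}\mathcal E_m(u)$. This sequence increases to a limit $f\le|x|^2+s\,x'H_tx$. The spanning condition gives $f>0$ when $x\ne0$. A diagonal subsequence of minimizers, with Fatou's lemma, gives an infinite sequence $u$ with $u_t=x$ and $\mathcal E_\infty(u)\le f$. Its increments are square summable, so $|u_{t-j}|=o(\sqrt j)$.

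Multiply $u_{t-j}$ by $(1-j/J)_+$. The additional increments have squared norm at most $J^{-2}\sum_{j\le J}|u_{t-j}|^2$, which tends to zero. We obtain finitely supported sequences of energy at most $f+o(1)$. Using them in (9) shows that $A_t^m\to A_t>0$, where

$$x'A_tx=f=\inf\{\mathcal E_\infty(u):u_t=x,\ u\text{ finitely supported}\}. \tag{10}$$

The last term in (9), evaluated at the minimizer, is at most $x'A_t^mx-f_m\to0$. Hence $\Psi^m_{t,-m}\to0$.

**Representation.** The quadratic form in (9) has matrix $D_1+sD_2$, where $D_1,D_2\ge0$ and $D_1+D_2>0$. By the Schur complement formula, $L_t^m$ is the $(t,t)$ block of its inverse.

Diagonalize $(D_1+D_2)^{-1/2}D_1(D_1+D_2)^{-1/2}$, whose eigenvalues lie in $[0,1]$. This gives the first formula in (2) for $L_t^m$, with a measure of total mass $L_t^m(1)$. These masses are bounded, and any weak limit point of the measures represents $L_t$. It follows also that $\partial_sL_t^m\to\partial_sL_t$.

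**Error covariance.** Differentiating the first recursion in (8) and iterating gives

$$\partial_sA_t^m=\sum_{k=1-m}^t\Psi^m_{t,k}H_k(\Psi^m_{t,k})'+\Psi^m_{t,-m}S_\circ^{-1}(\Psi^m_{t,-m})'.$$

By the second recursion, the conditional covariance of $A_t^mg_t$ is $s^2$ times the sum over $k$. Its conditional mean is $s\Psi^m_{t,-m}S_\circ^{-1}g_{-m}$, which tends to zero. Therefore

$$\Sigma_t=s^2L_t(\partial_sA_t)L_t=-s^2\partial_sL_t.$$

Both monotonicity statements follow from the integrands in (2).

**Integrated convergence time.** By (8), $I-S_{t|t}H_t=L_tN_{t-1}A_{t-1}$. Since $N_kA_k=I-N_k$,

$$\Phi_{t,k}=L_t\Psi_{t,k}A_k=L_t(\Psi_{t,k+1}-\Psi_{t,k}). \tag{11}$$

The sum in (3) telescopes. Its remainder vanishes because $\|N_k\|=(1+s/\|S_{k|k}\|)^{-1}$ and $\sum_k\|S_{k|k}\|^{-1}=\infty$. A positive stationary sequence has an almost surely divergent sum, by Poincaré recurrence. ∎

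### Appendix B. Comparison with the averaged recursion

**Complex learning rates.** Write $\operatorname{Re}$ for the Hermitian part. Formula (2) extends $L_t$ analytically to $s=\zeta^2$ with $\operatorname{Re}\zeta>0$. The number $\theta/\zeta+(1-\theta)\zeta$ has real part $\cos(\arg\zeta)\,(\theta/|\zeta|+(1-\theta)|\zeta|)$. Hence $\operatorname{Re}(\zeta L_t)>0$, and

$$\operatorname{Re}(A_t/\zeta)>0,\qquad \|L_t(s)\|\le\|L_t(|s|)\|/\cos(\arg\zeta). \tag{12}$$

In particular, $A_t=L_t^{-1}$ and $N_t$ are well defined. The first recursion in (8) persists by analytic continuation.

Let $\mathcal S=\{s:|\arg s|\le\pi/3,\ 0<|s|\le s_0\}$ with $s_0$ small, and put $\epsilon=|s|^{1/2}$. On $\mathcal S$, formula (2) gives $\operatorname{Re}L_t(s)\ge\frac12L_t(|s|)$. Consequently,

$$\|A_t(s)\|\le2\|A_t(|s|)\|,\qquad \operatorname{Re}A_t>0,\qquad \|N_t\|\le1. \tag{13}$$

Define the map $\mathcal M(X)=MXM$. Since $\bar A=\sqrt sR+O(\epsilon^2)$, there are constants $c,C>0$ such that, on $\mathcal S$,

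$$\|M\|\le e^{-c\epsilon},\qquad \|\mathcal M^{j-1}-\mathcal M^j\|\le C\epsilon e^{-c\epsilon j}.$$

**Linear part and remainder.** Suppose that $\|H_{-j}\|$ grows at most linearly. This holds under condition 1 of Theorem 2, and almost surely under the hypotheses of Theorem 3. Define

$$X_t=A_t-\bar A,\qquad Y_t=s\sum_{j\ge0}\mathcal M^j(H_{t-j}-\bar H),\qquad Q_t=Y_t-X_t .$$

Summation by parts gives

$$Y_{-i}=s\sum_{j\ge1}(\mathcal M^{j-1}-\mathcal M^j)(B_{i+j}-B_i). \tag{14}$$

The resolvent identity reads $M-N_t=N_tX_tM=MX_tN_t$. Thus (8) gives $X_{t+1}=N_tX_tM+s(H_{t+1}-\bar H)$. Subtracting this from the recursion for $Y_{t+1}$ yields two expressions:

$$Q_{t+1}=\mathcal M(Q_t+X_tN_tX_t)=N_tQ_tM+(M-N_t)Y_tM .$$

The sequences $X_{-j}$ and $Y_{-j}$ grow at most linearly, so we may iterate both expressions indefinitely. For $s\in\mathcal S$ we get

$$Q_t=\sum_{j\ge1}\mathcal M^j(X_{t-j}N_{t-j}X_{t-j}),\qquad \|Q_t\|\le\sum_{j\ge1}e^{-c\epsilon j}\|X_{t-j}\|\,\|Y_{t-j}\|. \tag{15}$$

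For real $s$, the first formula shows that $Q_t\ge0$. Hence

$$0<A_t\le\bar A+Y_t\qquad(s>0). \tag{16}$$

### Appendix C. Proof of Theorem 2

We may take $t=0$.

**1 implies 3.** Given $\gamma\in(0,1)$, we have $\|B_j\|\le\gamma j+C_\gamma$. For sufficiently small real $s$, formula (14) gives $\|Y_{-i}\|\le C\gamma\epsilon(1+\epsilon i)$ for all $i\ge0$. Then (16) gives $\|X_{-i}\|\le C\epsilon(1+\epsilon i)$, and (15) gives $\|Q_0\|\le C\gamma\epsilon$.

The constant $C$ does not depend on $\gamma$. Thus $X_0=o(\epsilon)$, and inversion gives condition 3.

**2 and 3 are equivalent.** Condition 2 implies condition 3 because

$$L_0(s)=L_0(1)+\int_s^1\Sigma_0(r)\,r^{-2}\,dr.$$

Conversely, assume condition 3. By (12), the functions $w\mapsto w\epsilon L_0(w^2\epsilon^2)$ are locally bounded on $\operatorname{Re}w>0$, uniformly for small $\epsilon$. They converge to $R^{-1}$ on the positive axis. Vitali's theorem gives

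$$w\epsilon L_0(w^2\epsilon^2)\to R^{-1}\quad\text{locally uniformly on }\operatorname{Re}w>0. \tag{17}$$

Differentiating at $w=1$ gives $\Sigma_0(\epsilon^2)/\epsilon\to\frac12R^{-1}$, which is condition 2.

**3 implies 1.** For $\zeta\in\mathbb C$, consider the matrix recursion

$$V_j=V_{j-1}-\zeta H_{1-j}U_{j-1},\qquad U_j=U_{j-1}-\zeta V_j . \tag{18}$$

Every solution satisfies

$$U_j^*V_j=U_{j-1}^*V_{j-1}-\zeta\,U_{j-1}^*H_{1-j}U_{j-1}-\bar\zeta\,V_j^*V_j . \tag{19}$$

When $\operatorname{Re}\zeta>0$ and $s=\zeta^2$, formula (8) shows that

$$U_j=N_{-j}\cdots N_{-1},\qquad V_j=\zeta^{-1}A_{-j}U_j$$

solves (18) with initial data $(I,A_0/\zeta)$. By (12), this solution has $\operatorname{Re}U_j^*V_j\ge0$.

*Step 1: the averages $\hat H_J=J^{-1}\sum_{j<J}H_{-j}$ are bounded.* For real $\zeta>0$, summing (19) along this solution gives

$$\operatorname{tr}A_0\ge\sum_{j=1}^J\Big(\|U_j-U_{j-1}\|_F^2+\zeta^2\operatorname{tr}U_{j-1}'H_{1-j}U_{j-1}\Big).$$

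By condition 3, $\operatorname{tr}A_0\le C\zeta$ for small $\zeta$. Choose $\zeta=1/(4CJ)$ with $J$ large. The Cauchy–Schwarz inequality gives $\|U_j-I\|\le\frac12$ for $j\le J$. Therefore $\zeta^2J\operatorname{tr}\hat H_J/4\le C\zeta$, so $\operatorname{tr}\hat H_J\le16C^2$.

*Step 2: rescaling.* Let $\Theta_J(w)$ be the transfer matrix of $J$ steps of (18) at $\zeta=w/J$. Each step is a product of two block triangular matrices with identity diagonal. Step 1 therefore gives $\|\Theta_J(w)^{\pm1}\|\le e^{C'|w|}$.

By Montel's theorem, any subsequence has a further subsequence along which $\Theta_J$ converges locally uniformly to an entire, everywhere invertible function $\Theta$. Define

$$\binom{U(w)}{V(w)}=\Theta(w)\binom IR .$$

For $\operatorname{Re}w>0$, the initial data of the solution above tend to $(I,R)$ by (17). Hence $\operatorname{Re}U^*V\ge0$ there. For $\operatorname{Re}w\le0$, formula (19) shows that $\operatorname{Re}U_j^*V_j$ is nondecreasing in $j$. Starting from $(I,R)$, we again get $\operatorname{Re}U^*V\ge0$. This inequality thus holds on the whole plane.

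*Step 3: identification of the limit.* For every $w$ and every $x\ne0$,

$$|(U+V)x|^2\ge|Ux|^2+|Vx|^2>0,\qquad |(U-V)x|\le|(U+V)x| .$$

So $(U-V)(U+V)^{-1}$ is entire and bounded. By Liouville's theorem, it equals its value $(I+R)^{-1}(I-R)$ at zero. Rearranging gives $V=RU$.

By (18), the derivatives of $U$ and $V$ at zero are $-R$ and $-\lim\hat H_J$, with the limit taken along the chosen subsequence. This limit is therefore $R^2=\bar H$. Since the original subsequence was arbitrary, condition 1 follows. ∎

### Appendix D. Proof of Theorem 3

By (4), $B_j/j\to0$ in probability, and hence almost surely along a subsequence. So the spanning condition holds almost surely.

Put $\eta=\epsilon^{1-\beta}$, and note that $\epsilon\le\eta\le1$. We write $\xi\prec b$ if $(E\|\xi\|^p)^{1/p}\le C_pb$ for every finite $p$, uniformly in the time indices and in $s\in\mathcal S$. By Hölder's inequality, such bounds can be multiplied.

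**Moment bounds.** Formulas (4) and (14) give $Y_t\prec\epsilon\eta$. Then (16) and (13) give $A_t\prec\epsilon$, and hence $X_t\prec\epsilon$. Applying the inequality in (15) once gives $Q_t\prec\epsilon\eta$, so $X_t\prec\epsilon\eta$. Applying it again, and using $EY_t=0$, yields

$$X_t\prec\epsilon\eta,\qquad Q_t\prec\epsilon\eta^2,\qquad EX_t=O(\epsilon\eta^2). \tag{20}$$

Since $N_t=I-A_tN_t$, the identity in (15) also gives

$$Q_t-\sum_{j\ge1}\mathcal M^j(Y_{t-j}^2)\prec\epsilon\eta^3. \tag{21}$$

**Inverse moments and stability.** Let $s$ be real and $\tau\ge1$. Theorem 1 gives $L_t(s)\le L_t(s/\tau^2)$. Also $\bar A(s/\tau^2)\ge(r_1\epsilon/\tau)I$. Thus the event $\|L_t(s)\|>2\tau/(r_1\epsilon)$ forces $\|X_t(s/\tau^2)\|>r_1\epsilon/(2\tau)$.

By (20), $X_t(s/\tau^2)\prec(\epsilon/\tau)^{2-\beta}$. Since $\beta<1$, Markov's inequality gives, for every $p$,

$$\Pr\big(\|L_t(s)\|>2\tau/(r_1\epsilon)\big)\le C_p\tau^{-p}. \tag{22}$$

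Hence $L_t\prec\epsilon^{-1}$, and (12) extends this bound to $\mathcal S$.

Next, for real $s$ and $\epsilon j\ge1$, take $\tau=\sqrt{\epsilon j}$. By Markov's inequality, outside an event of probability $2C_p\tau^{-p}$, the event in (22) occurs at no more than half of the times $t-j,\dots,t-1$. In that case,

$$\|\Psi_{t,t-j}\|\le\big(1+r_1\epsilon/(2\tau)\big)^{-j/2}\le e^{-c\tau}.$$

We always have $\|\Psi_{t,t-j}\|\le1$. Therefore, for real $s$ and every $q$,

$$\Psi_{t,t-j}\prec(1+\epsilon j)^{-q}. \tag{23}$$

**Part (a).** Iterating $L_t=\bar L-\bar LX_tL_t$ gives, for each fixed $d\ge1$,

$$L_t-\sum_{k=0}^{d-1}(-\bar LX_t)^k\bar L\prec\eta^d/\epsilon. \tag{24}$$

Taking $d=2$ and using (20), we obtain $EL_t-\bar L=O(\eta^2/\epsilon)$ on $\mathcal S$.

By (12), $EL_t$ is analytic and differentiation commutes with expectation. Thus

$$E\Sigma_t-\bar\Sigma=-s^2\partial_s(EL_t-\bar L). \tag{25}$$

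Cauchy's estimate on the disc of radius $s/2$ about a real $s$ gives $E\Sigma_t-\bar\Sigma=O(\epsilon\eta^2)$. These are the first two claims.

For (5), take $s$ real, put $j=t-k$, and telescope:

$$\Psi_{t,k}-M^j=\sum_{l=k}^{t-1}\Psi_{t,l+1}(N_l-M)M^{l-k}. \tag{26}$$

The resolvent identity and (20) give $N_l-M\prec\epsilon\eta$ and $E(N_l-M)=O(\epsilon\eta^2)$. Since $q$ in (23) is arbitrary, (26) gives $\Psi_{t,k}-M^j\prec\eta(1+\epsilon j)^{-q}$ for every $q$.

Use this last bound to replace $\Psi_{t,l+1}$ by $M^{t-l-1}$ in (26), and take expectations. The result is $E\Psi_{t,k}-M^j=O(\eta^2(1+\epsilon j)^{-q})$ for every $q$.

Now consider the product $\Phi_{t,k}=L_t\Psi_{t,k}A_k$ in (11). Its factors have scales $\epsilon^{-1}$, $(1+\epsilon j)^{-q}$ and $\epsilon$. Relative to these scales, they differ from $\bar L$, $M^j$ and $\bar A$ by order $\eta$ in every $L^p$, and by order $\eta^2$ in the mean. Multiplying out and using $\bar LM^j\bar A=M^j$ proves (5).

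**Part (b).** Let $s$ be real, and let $\mu_i=1-r_i\epsilon+O(\epsilon^2)$ be the eigenvalues of $M$. By (21) and stationarity,

$$-e_a'EX_te_a=\frac{\mu_a^2}{1-\mu_a^2}\,E|Y_te_a|^2+O(\epsilon\eta^3).$$

Use (24) with $d=3$, and replace $X_t$ by $Y_t$ in the quadratic term. This gives

$$e_a'(EL_t-\bar L)e_a=\frac1{h_as^{3/2}}\sum_i\Big(\frac1{2r_a}+\frac1{r_i}\Big)E(e_i'Y_te_a)^2+O(\eta^3/\epsilon). \tag{27}$$

Put $\lambda=\mu_i\mu_a$ and $w_j=e_i'(H_{-j}-\bar H)e_a$, so that $e_i'Y_0e_a=s\sum_{j\ge0}\lambda^jw_j$. Stationarity gives

$$E(e_i'Y_0e_a)^2=s^2\,\frac{1-\lambda}{1+\lambda}\sum_{j\ge1}\lambda^{j-1}E(e_i'B_je_a)^2,$$

because both sides equal $s^2(1-\lambda^2)^{-1}\sum_{k\in\mathbb Z}\lambda^{|k|}E[w_0w_k]$.

By the Abelian theorem for power series, the sum over $j$ is $(\omega_i\Gamma(2\beta+1)+o(1))(1-\lambda)^{-2\beta-1}$. Since $1-\lambda\sim(r_i+r_a)\sqrt s$, substitution in (27) proves the first formula in (6).

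The analytic functions

$$w\mapsto s^{\beta-1/2}\,e_a'(EL_t-\bar L)(sw)\,e_a$$

are uniformly bounded on $|w-1|\le\frac12$ by part (a). For real $w$, they converge to $c_aw^{1/2-\beta}$. By Vitali's theorem, their derivatives at $w=1$ converge to $(\frac12-\beta)c_a$. Together with (25), this proves the second formula in (6).

**Part (c).** Now $\eta^2=\epsilon$. We work on $\mathcal S$ in the basis $(e_i)$. The matrices $K_1,K_2,K_3$ below do not depend on $s$.

Insert (7) into (14). The $O(1)$ term contributes $O(\epsilon^4)$ to $E[Y_0\otimes Y_0]$. For the main term, use

$$(1-\lambda)(1-\tilde\lambda)\sum_{j,k\ge1}\lambda^{j-1}\tilde\lambda^{k-1}\min(j,k)=\frac1{1-\lambda\tilde\lambda}.$$

With $\lambda=\mu_a\mu_b$ and $\tilde\lambda=\mu_c\mu_d$, the right side is $s^{-1/2}(r_a+r_b+r_c+r_d)^{-1}+O(1)$. Hence

$$E[Y_0\otimes Y_0]=s^{3/2}K_1+O(\epsilon^4).$$

The third-moment condition in (7), inserted into (14), gives

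$$E[Y_0\otimes Y_{-i}\otimes Y_{-i}]=O\big(\epsilon^6(\epsilon^{-1}+i)\big)\qquad(i\ge0).$$

Combining this with (21), both $E[Y_0\otimes Q_0]$ and $E[Q_0\otimes Y_0]$ are $O(\epsilon^4)$. Since $X_0=Y_0-Q_0$, the bounds (20) now give

$$E[X_0\otimes X_0]=s^{3/2}K_1+O(\epsilon^4),\qquad E[X_0\otimes X_0\otimes X_0]=O(\epsilon^5). \tag{28}$$

Also $X_0N_0X_0-X_0^2\prec\epsilon^4$, so $E[X_0N_0X_0]=s^{3/2}K_2+O(\epsilon^4)$. The map $\sum_{j\ge1}\mathcal M^j$ multiplies entry $(a,b)$ by $s^{-1/2}(r_a+r_b)^{-1}+O(1)$. Thus (15) and stationarity give

$$EX_0=-EQ_0=sK_3+O(\epsilon^3). \tag{29}$$

Finally, take expectations in (24) with $d=4$, and use $\bar L=s^{-1/2}R^{-1}+O(1)$. By (28) and (29), the linear and quadratic terms are each a constant plus $O(\epsilon)$. The cubic term and the remainder are $O(\epsilon)$.

Hence $EL_t-\bar L-K=O(\epsilon)$ on $\mathcal S$ for a constant matrix $K$. Cauchy's estimate applied to this function, with (25), gives $E\Sigma_t-\bar\Sigma=O(s^{3/2})$. ∎

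### Appendix E. Proof of Theorem 4

Fix $t$, and write $B_j=\sum_{i<j}(H_{t-i}-\bar H)$. This sequence has period $T$. For $j\le T$, we have $0\le\sum_{i<j}H_{t-i}\le T\bar H$, so $\|\bar H^{-1/2}B_j\bar H^{-1/2}\|\le T$. This proves $\delta\le T\sqrt{sh_n}$.

On square-summable sequences $(u_j)_{j\ge0}$, let $D$ be the operator with quadratic form $\sum_j|u_j-u_{j+1}|^2$. Define

$$\mathcal H=\operatorname{diag}(H_{t-j}),\qquad \bar{\mathcal H}=\operatorname{diag}(\bar H),\qquad \bar G=(D+s\bar{\mathcal H})^{-1}.$$

Summation by parts gives

$$s\,|u'(\mathcal H-\bar{\mathcal H})u|=s\,\Big|\sum_{j\ge1}(u_{j-1}-u_j)'B_j(u_{j-1}+u_j)\Big|\le2\delta\sqrt{u'Du}\,\sqrt{s\,u'\bar{\mathcal H}u}\le\delta\,u'\bar G^{-1}u .$$

So $W=s\bar G^{1/2}(\mathcal H-\bar{\mathcal H})\bar G^{1/2}$ has norm at most $\delta$. Its average over a period of $t$ is zero.

Since $\delta<1$, the inverse $G=(D+s\mathcal H)^{-1}=\bar G^{1/2}(I+W)^{-1}\bar G^{1/2}$ exists. By (10), $L_t=G_{00}$ and $\bar L=\bar G_{00}$. By (2), $\Sigma_t=s(G-GDG)_{00}$.

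For $x\in\mathbb R^n$, put $b=\bar G^{1/2}(x,0,0,\dots)$ and $\Pi=\bar G^{1/2}D\bar G^{1/2}$. Then $0\le\Pi\le I$ and $|b|^2=x'\bar Lx$. Moreover,

$$x'L_tx=b'(I+W)^{-1}b,\qquad x'\Sigma_tx=s\,b'\big[(I+W)^{-1}-(I+W)^{-1}\Pi(I+W)^{-1}\big]b .$$

The bound for $\langle L\rangle$ follows from $(I+W)^{-1}=I-W+W(I+W)^{-1}W$.

In the bracket, the term of degree $k$ in $W$ is

$$(-1)^k\Big[(I-\Pi)W^k-\sum_{i=1}^kW^i\Pi W^{k-i}\Big],$$

whose norm is at most $(k+1)\delta^k$. The term of degree zero gives $x'\bar\Sigma x$, and the term of degree one averages to zero. Both covariance bounds now follow from $s|b|^2\le2x'\bar\Sigma x$ and

$$\sum_{k\ge1}(k+1)\delta^k\le\frac{2\delta}{(1-\delta)^2},\qquad \sum_{k\ge2}(k+1)\delta^k\le\frac{3\delta^2}{(1-\delta)^2}.\qquad∎$$

### Appendix F. Proof of Corollary 5

By Theorem 1, $\|E\Sigma_t\|$ is nondecreasing and $EL_t$ is nonincreasing in $s$. Both are continuous for small $s$. Theorem 3 gives

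$$\|E\Sigma_t\|=\|\bar\Sigma\|\,(1+O(s^{1-\beta})),$$

with $O(s)$ as the error under part (c). Now $\|\bar\Sigma(s_1)\|=V_{bd}$, and $d\log\|\bar\Sigma\|/d\log s\to\frac12$ as $s\to0$. Inversion proves statement 1.

For statement 2, note that $\|M^j\|=\mu_1(s)^j$, where $\mu_1$ is decreasing and $\mu_1(s_2)^J=E_{rest}$. The derivative of $\mu_1^J$ with respect to $\log s$ is negative and bounded away from zero on $[s_2/2,2s_2]$, uniformly for large $J$.

Choose a sufficiently large constant $C$. By (5), the requirement holds at $s=s_2(1+Cs_2^{1-\beta})$. It fails at $j=J$ for every $s\le s_2(1-Cs_2^{1-\beta})$. ∎
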